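# Expanders That Are Far from Locally Constrained Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a metric on $n$ points can be approximated by a metric that obeys prescribed local constraints. We construct bounded-degree expanders whose distortion into the class of $k$-gonal metrics is $\Theta((\log n)^{\alpha_k})$, where $\alpha_k=\log_2(2-2/\lceil k/2\rceil)$, simultaneously for all $k\ge3$ and with absolute constants. We also construct expanders whose distortion into every baseline class $\mathcal C$ is $(\log n)^{1-\theta+o(1)}$, where $\theta$ is the largest exponent such that the $\theta$th powers of all finite metrics embed almost isometrically into $\mathcal C$. Among metrics of aspect ratio $O(\log n)$, and in particular among expanders, the first bound is optimal up to a constant factor and the second has the optimal exponent.

**Key words.** metric embeddings, $k$-gonal inequalities, baseline classes, expanders

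**AMS subject classifications.** 30L05, 46B85, 05C48, 68R12

## 1. Introduction.

Every metric on $n$ points embeds into $\ell_1$ with distortion $O(\log n)$ [5], and bounded-degree expanders require this much [14]. Suppose that the approximating metric only has to satisfy the $k$-gonal inequalities, or to be in $\ell_1$ on every set of $k$ points. How much distortion does this save?

The question comes from the work of Arora, Lovász, Newman, Rabani, Rabinovich, and Vempala [2] on relaxations of the sparsest cut problem. They introduced *baseline* classes, which are cones of metrics closed under a few natural operations and which include the two examples above. They conjectured that every nonuniversal baseline class forces distortion $\Omega((\log n)^\alpha)$ on some $n$-point metric, for some $\alpha>0$. Mendel and Naor [16] proved this conjecture.

In their concluding remarks, Arora et al. ask for the value of $\alpha$, and for the structure of the metrics that are farthest from the 5-gonal ones. They also point out a limitation of expanders. By a theorem of Deza and Maehara [8], any metric becomes $k$-gonal when raised to the power
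$$\theta_k=\log_2\frac{\lceil k/2\rceil}{\lceil k/2\rceil-1}.$$
An expander is therefore within distortion $O((\log n)^{1-\theta_k})$ of a $k$-gonal metric. For $k=5$ the exponent is $\log_2(4/3)$. This embedding ignores the structure of the graph, so one might expect to improve on it. We show that in general one cannot.

First, we construct expanders whose distortion into the $k$-gonal metrics is $\Theta((\log n)^{1-\theta_k})$ for all $k\ge3$ at once (Theorem 3.2). Thus the exponent $\log_2(4/3)$ of [2] is attained. For $k=7$ the exponent is $\log_2(3/2)>0.58$, and it tends to 1 as $k$ grows. The constants do not depend on $k$, so the inequalities on $O(\log\log n)$ points already force the full $\Omega(\log n)$ distortion. No expanders have this property for $k=o(\log\log n)$. It also follows that for every fixed $k$, some $k$-gonal metrics are polylogarithmically far from all $(k+2)$-gonal metrics (Corollary 3.3). The corresponding result in [2, Theorem 3.7] separates them from the metrics of negative type.

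Next, we show that taking a power is asymptotically optimal on the worst expanders for every baseline class $\mathcal C$. Let $\theta(\mathcal C)$ be the largest $\theta\le1$ such that the $\theta$th power of every finite metric embeds almost isometrically into $\mathcal C$. We construct a single sequence of expanders whose distortion into each $\mathcal C$ is $(\log n)^{1-\theta(\mathcal C)+o(1)}$ (Theorem 4.1). So to obtain the exponent $1-\theta$ in the conjecture of [2], it suffices to exhibit one finite metric, of any size, whose $\theta$th power has distortion greater than 1 into $\mathcal C$. As an application, we estimate the exponent for the class of metrics whose $k$-point subspaces embed into $\ell_1$ with distortion $\gamma$ (Corollary 4.4).

The first result rests on a configuration of $k$ random vectors over a finite field. Applied to it, the $k$-gonal inequality bounds the average distance in a vector space by the average distance along a few subspaces of half the dimension, at the price of a factor $2^{\theta_k}$. About $\log\log n$ halvings lead from arbitrary pairs of points to the edges of a sparse graph. The second result uses a different construction, in which copies of a fixed symmetric metric space are linked along a graph of large girth.

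Our lower bounds apply, of course, to the worst case over all $n$-point metrics. The matching upper bounds hold for metrics of logarithmic aspect ratio. We do not determine the worst case when the aspect ratio is unrestricted.

**Related work.** The hard spaces of Mendel and Naor [16] are grids in $\ell_\infty^m$; see also the survey [15]. Their theorem covers all nonuniversal host spaces, not just cones. However, these grids have at least $2^m$ points and embed into $\ell_1$ with distortion $\sqrt m$, so they cannot give an exponent above $1/2$ for any baseline class. We know of no earlier bound with an exponent above $1/2$ for $k$-gonal or $k$-locally $\ell_1$ metrics with $k$ fixed. Charikar, Makarychev, and Makarychev [6] sharpened the results of [2] on the complementary question, namely how far locally constrained metrics can be from $\ell_1$.

Several of our tools have precedents. Iterating the $k$-gonal inequality over a sequence of distributions on pairs is Enflo's method [9]. Our configuration was suggested by the infinitesimal flexibility of complete bipartite frameworks inscribed in a conic [4]. Alternating a powering step with a degree reduction follows Reingold, Vadhan, and Wigderson [19] and, for metric targets, Mendel and Naor [17]. Pestov [18] used the extension of partial isometries to prove nonembeddability. Poincaré inequalities for selected pairs of distant vertices appear in the relative expanders of Arzhantseva and Tessera [3]. The property that defines $\theta(\mathcal C)$ is the snowflake universality of Andoni, Naor, and Neiman [1].

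## 2. Preliminaries.

All metric spaces are finite, and distinct points may be at distance zero. The *aspect ratio* is the ratio of the largest distance to the smallest positive one. We write $d_G$ for the shortest path distance in an unweighted graph $G$. Logarithms are to base 2. Random choices are uniform and independent unless stated otherwise.

**Definition 2.1** (see [2]). *A class of metrics is* baseline *if it contains a nonzero metric and is closed under relabeling the points, restricting to a subset, duplicating a point, and taking nonnegative linear combinations of metrics on the same set.*

A baseline class $\mathcal C$ contains all cut metrics, and hence all $\ell_1$ metrics. We let $\mathrm{dist}(d\hookrightarrow\mathcal C)$ be the infimum of the numbers $D\ge1$ for which some $\sigma\in\mathcal C$ satisfies $d/D\le\sigma\le d$. Define
$$\theta(\mathcal C)=\max\{\theta\in[0,1]:\ \mathrm{dist}(d^\theta\hookrightarrow\mathcal C)=1\text{ for every metric }d\},$$
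with the convention $0^0=0$. The set on the right contains 0 and is closed, so the maximum exists.

For $k\ge3$, a metric $\sigma$ is *$k$-gonal* if
$$\sum_{i<i'}\sigma(p_i,p_{i'})+\sum_{j<j'}\sigma(q_j,q_{j'})\le\sum_{i,j}\sigma(p_i,q_j)\tag{1}$$
for all points $p_1,\dots,p_{\lfloor k/2\rfloor}$ and $q_1,\dots,q_{\lceil k/2\rceil}$, with repetitions allowed. These metrics form a baseline class $\mathcal M_k$. We require the triangle inequality also when $k$ is even. The standard inclusions [7] are
$$\mathcal M_{k+2}\subseteq\mathcal M_k,\qquad \mathcal M_{2a-1}\subseteq\mathcal M_{2a}.\tag{2}$$
For the first, place the same point in both lists. For the second, sum (1) over the ways of omitting one of $2a$ points.

**Theorem 2.2** (Deza and Maehara [8]; see [2, Theorem 3.6]). *For every metric $d$ and every $k\ge3$, the metric $d^{\theta_k}$ is $k$-gonal.*

We use the existence of cubic expanders in the following form (see [12]). There is an absolute $h>0$ such that for every even $N\ge4$, some cubic graph on $N$ vertices satisfies
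$$e(S,\bar S)\ge h\min\{|S|,|\bar S|\},\qquad \mathrm E_{xy\text{ an edge}}\|f(x)-f(y)\|^2\ge h\,\mathrm E_{x,y}\|f(x)-f(y)\|^2\tag{3}$$
for all vertex sets $S$ and all maps $f$ into Euclidean space.

From now on, an *expander* is a graph of maximum degree at most 4 in which $e(S,\bar S)\ge\frac{h}{3(1+h)}\min\{|S|,|\bar S|\}$ for all $S$. An expander on $n$ vertices has diameter $O(\log n)$. The next lemma lets us ignore expansion until the end of each construction. Its routine proof is in the appendix.

**Lemma 2.3.** *Let $H$ be a nonempty, possibly disconnected graph of maximum degree at most 3. Let $R\ge1$ and $n\ge2^{R+3}|V(H)|$ be integers. Then $H$ is a subgraph of an $n$-vertex expander $G$ with $d_G(x,y)\ge\min\{d_H(x,y),R\}$ for all $x,y\in V(H)$.*

## 3. Embedding expanders into $k$-gonal metrics.

### 3.1. Upper bounds—Taking a power.

We record the observation of [2] against which our lower bounds are measured.

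**Proposition 3.1.** *If $\mathcal C$ is baseline and $d$ has aspect ratio $\Delta$, then $\mathrm{dist}(d\hookrightarrow\mathcal C)\le\Delta^{1-\theta(\mathcal C)}$. In particular, every $n$-vertex expander $G$ satisfies $\mathrm{dist}(d_G\hookrightarrow\mathcal M_k)=O((\log n)^{1-\theta_k})$.*

*Proof.* Scale $d$ so that its positive values lie in $[1,\Delta]$. Then $d/\Delta^{1-\theta}\le d^\theta\le d$ for every $\theta\in[0,1]$. Now apply the definition of $\theta(\mathcal C)$ and Theorem 2.2. ∎

### 3.2. Lower bounds—The power cannot be beaten.

The main result of this section is the following.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that for every large enough $n$, some $n$-vertex expander $G_n$ satisfies*
$$c(\log n)^{1-\theta_k}\le\mathrm{dist}(d_{G_n}\hookrightarrow\mathcal M_k)\le C(\log n)^{1-\theta_k}\qquad\text{for all }k\ge3.$$

Since $\ell_1$ metrics satisfy (1), the lower bound also holds for embeddings into metrics whose $k$-point subspaces are isometrically in $\ell_1$.

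**Corollary 3.3.** *For $3\le j<k$ and all large enough $n$, there is a $j$-gonal metric $d$ on $n$ points with $\mathrm{dist}(d\hookrightarrow\mathcal M_k)=\Theta((\log n)^{\theta_j-\theta_k})$.*

*Proof.* Take $d=d_{G_n}^{\theta_j}$. It is within distortion $O((\log n)^{1-\theta_j})$ of $d_{G_n}$, which gives the lower bound. For the upper bound, compare it with $d_{G_n}^{\theta_k}$. ∎

To prove the theorem we build sparse graphs on which every $k$-gonal metric with short edges has a small average distance. A *network of dimension* $m\ge1$ is a graph $\mathcal N$ with at most $4^m$ vertices and maximum degree at most 3, together with a set $T$ of $2^m$ *terminals*, each of degree at most 2. For an integer $a\ge2$, put
$$\gamma_a(\mathcal N)=\sup\ \mathrm E_{s,t\in T}\,\sigma(s,t),$$
where the supremum is over all $\sigma\in\mathcal M_{2a}$ on the vertices of $\mathcal N$ that are at most 1 on every edge.

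We need two lemmas. The first combines two networks into one of much larger dimension, and the second provides a starting point. We deduce the theorem from them before giving their proofs.

**Lemma 3.4.** *Let $2\le b\le a$ and $L\ge1$ be integers. Let $\mathcal N_1,\mathcal N_2$ be networks of dimensions $m_1,m_2$, where $2^{m_1}>b$ and $2^{m_2}\ge b^{2L}$. Then there is a network $\mathcal N$ of dimension $2^Lm_1+m_2$ with*
$$\gamma_a(\mathcal N)\le\Big(\frac b{b-1}\Big)^L\big(\gamma_a(\mathcal N_1)+5\gamma_a(\mathcal N_2)+12\big).$$

**Lemma 3.5.** *There is an absolute constant $C_0$ such that for every $a\ge2$, some network $\mathcal K$ of dimension between $2a\log a$ and $a^3$ has $\gamma_a(\mathcal K)\le C_0$.*

*Proof of Theorem 3.2.* The upper bound is Proposition 3.1.

Fix $a\ge2$, and put $\lambda=a/(a-1)=2^{\theta_{2a}}$. We first show that for every real $M\ge a^3$ there is a network $\mathcal N^{(a)}$ whose dimension lies in $[M/3,M]$ and which satisfies
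$$\gamma_a(\mathcal N^{(a)})\le C_1M^{\theta_{2a}},\tag{4}$$
where $C_1$ is absolute.

Let $\mathcal K$ be given by Lemma 3.5, and let $\kappa$ be its dimension. Start with $\mathcal K$ as the current network. As long as the current dimension $m$ is at most $M/3$, choose the largest $L\le a$ with $2^Lm+\kappa\le M$. Since $\kappa\le m$, we have $L\ge1$. Replace the current network by the output of Lemma 3.4, applied with $b=a$, with the current network as $\mathcal N_1$, and with $\mathcal N_2=\mathcal K$. The hypotheses hold because $2^m\ge2^\kappa\ge a^{2a}$.

A round with $L<a$ produces a dimension greater than $M/2$, so every round but the last has $L=a$. Let $\Sigma$ be the sum of the values of $L$ over all rounds, and put $B=5C_0+12$. Then $2^\Sigma\le M$. Since $\lambda^a\ge2$, the final network satisfies
$$\gamma_a(\mathcal N^{(a)})\le\lambda^\Sigma\Big(C_0+B\sum_{i\ge0}\lambda^{-ai}\Big)\le(C_0+2B)M^{\theta_{2a}}.$$
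This proves (4).

Now let $M=\frac14\log n$ and $a^*=\lceil\log\log n\rceil$. For large $n$ we have $M\ge(a^*)^3$. Let $H$ be the disjoint union of the networks $\mathcal N^{(a)}$ for $2\le a\le a^*$. It has at most $a^*\sqrt n$ vertices, so Lemma 2.3 applies with $R=\lceil M\rceil$. Let $G_n$ be the resulting expander.

Suppose that $a\le a^*$ and that $\sigma\in\mathcal M_{2a}$ satisfies $d_{G_n}/D\le\sigma\le d_{G_n}$. Let $m$ be the dimension of $\mathcal N^{(a)}$. A ball of radius $m-3$ in $H$ has at most $3\cdot2^{m-3}$ vertices. Hence at least half of the ordered pairs of terminals of $\mathcal N^{(a)}$ are at distance at least $m-2$ in $H$, and therefore also in $G_n$. By (4),
$$\frac{M/3-2}{2D}\le C_1M^{\theta_{2a}}.$$
Thus $D=\Omega((\log n)^{1-\theta_{2a}})$, with an absolute constant.

Given $k$, put $a=\lceil k/2\rceil$, so that $\theta_k=\theta_{2a}$ and $\mathcal M_k\subseteq\mathcal M_{2a}$. If $a\le a^*$, we are done. Otherwise $\mathcal M_k\subseteq\mathcal M_{2a^*}$ by (2). Since $\theta_{2a^*}=O(1/\log\log n)$, the distortion is then $\Omega(\log n)$. ∎

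The proof of Lemma 3.4 is based on the following inequality, which is the source of the exact exponent. Let $\mathbb F$ be a finite field with distinct nonzero elements $u_1,\dots,u_b$, where $b\ge2$. For $(i,j)\in[b]^2$, put
$$e_{(i,j)}=\Big(1,\,-\frac1{u_iu_j}\Big)\in\mathbb F^2.$$
For a word $w=w_1\cdots w_r$ over the alphabet $[b]^2$, put $e_w=e_{w_1}\otimes\cdots\otimes e_{w_r}$. Let $U=(\mathbb F^2)^{\otimes L}$, a vector space of dimension $2^L$.

**Claim 3.6.** *Every $\tau\in\mathcal M_{2b}$ on $U$ satisfies*
$$\mathrm E_{x,y\in U}\,\tau(x,y)\le\Big(\frac b{b-1}\Big)^L\,\mathrm E_{w,x,\xi}\,\tau(x,x+\xi e_w),$$
*where $w$ is a random word of length $L$, $x\in U$, and $\xi\in\mathbb F$.*

*Proof.* Write $|v|=\mathrm E_x\,\tau(x,x+v)$. The metric $|p-q|$ is an average of translates of $\tau$, so it belongs to $\mathcal M_{2b}$. For a word $w$ of length $r\le L$, define
$$V_w=e_w\otimes(\mathbb F^2)^{\otimes(L-r)},\qquad \Phi(w)=\mathrm E_{v\in V_w}|v|.$$
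The empty word gives $V_w=U$, and a word of length $L$ gives $V_w=\mathbb Fe_w$. It therefore suffices to show that for $r<L$,
$$\Phi(w)\le\frac b{b-1}\cdot\frac1{b^2}\sum_{i,j}\Phi(w(i,j)),\tag{5}$$
where $w(i,j)$ is $w$ followed by the letter $(i,j)$.

Let $W=(\mathbb F^2)^{\otimes(L-r-1)}$, and identify $V_w$ with $W\oplus W$. Then $V_{w(i,j)}$ consists of the vectors $(z,-z/(u_iu_j))$ with $z\in W$. Choose $s,t\in W$ at random, and set
$$p_i=(u_is,\ u_i^{-1}t),\qquad q_j=(u_jt,\ u_j^{-1}s)\qquad(1\le i,j\le b).$$
For $i\ne i'$, the difference
$$p_i-p_{i'}=\big((u_i-u_{i'})s,\ (u_i^{-1}-u_{i'}^{-1})t\big)$$
is uniform in $V_w$. The same holds for $q_j-q_{j'}$ when $j\ne j'$. On the other hand,
$$p_i-q_j=\Big(z,\,-\frac z{u_iu_j}\Big),\qquad\text{where } z=u_is-u_jt.$$
Since $z$ is uniform in $W$, this difference is uniform in $V_{w(i,j)}$. Taking expectations in (1) gives
$$b(b-1)\,\Phi(w)\le\sum_{i,j}\Phi(w(i,j)),$$
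which is (5). ∎

*Proof of Lemma 3.4.* Let $\mathbb F$ be the field with $2^{m_1}$ elements, and let $U$ and $e_w$ be as above. Let $T_2$ be the set of terminals of $\mathcal N_2$. Label each $t\in T_2$ with a word $w(t)$ of length $L$, as evenly as possible. Since $|T_2|\ge b^{2L}$, every word is used at least $|T_2|/(2b^{2L})$ times.

The terminals of $\mathcal N$ are new vertices indexed by $U\times T_2$. We connect them as follows.

1. For each $x\in U$, take a copy of $\mathcal N_2$, and join its terminals to $\{x\}\times T_2$ by a perfect matching.
2. For each $t\in T_2$ and each affine line $\ell\subseteq U$ in direction $e_{w(t)}$, take a copy of $\mathcal N_1$, and join its terminals to $\ell\times\{t\}$ by a perfect matching.

There are $2^m$ new terminals, where $m=2^Lm_1+m_2$, and each has degree 2. All degrees are at most 3. The number of vertices is at most $2^m(1+2^{m_1}+2^{m_2})\le4^m$. So $\mathcal N$ is a network of dimension $m$.

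Let $\sigma\in\mathcal M_{2a}$ be at most 1 on the edges of $\mathcal N$, and write $g_i=\gamma_a(\mathcal N_i)$. The mean of $\sigma$ over pairs in a set $\{x\}\times T_2$ is at most $g_2+2$. Its mean over pairs in a set $\ell\times\{t\}$ from item 2 is at most $g_1+2$. Define
$$\tau(x,y)=\mathrm E_{t\in T_2}\,\sigma\big((x,t),(y,t)\big).$$
Then $\tau\in\mathcal M_{2a}\subseteq\mathcal M_{2b}$.

Choose $w,x,\xi$ as in Claim 3.6, and put $y=x+\xi e_w$. Choose $t\in T_2$ at random, and choose $t'$ at random among the terminals labeled $w$. By the triangle inequality,
$$\mathrm E\,\tau(x,y)\le\mathrm E\,\sigma\big((x,t),(x,t')\big)+\mathrm E\,\sigma\big((x,t'),(y,t')\big)+\mathrm E\,\sigma\big((y,t'),(y,t)\big).$$
Given $t'$, the points $x$ and $y$ are two independent random points of a random line in direction $e_{w(t')}$. So the middle term is at most $g_1+2$. Each of $x$ and $y$ is independent of $(t,t')$, and $t'$ takes every value with probability at most $2/|T_2|$. So each of the other two terms is at most $2(g_2+2)$.

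By Claim 3.6, the mean of $\tau$ over all pairs in $U$ is at most $(b/(b-1))^L(g_1+4g_2+10)$. To pass between two random terminals of $\mathcal N$, change the coordinate in $U$ and then the coordinate in $T_2$. The second step adds at most $g_2+2$ on average, and the lemma follows. ∎

*Proof of Lemma 3.5.* For $a$ below any fixed threshold we may take a path on $2^{a^3}$ vertices, all of them terminals. So assume that $a$ is large.

We begin with a much smaller network. Let $m_0=\lfloor\frac12\log a\rfloor$ and $N=2^{m_0}\le\sqrt a$. Take a cubic graph on $N$ vertices that satisfies (3). Replace each vertex by a 4-cycle, in which three vertices receive the three incident edges and the fourth is a terminal. This gives a network $\mathcal K_0$ of dimension $m_0$.

Let $\sigma\in\mathcal M_{2a}$ be at most 1 on the edges of $\mathcal K_0$, and restrict it to the terminals. It is at most 5 on the edges of the cubic graph, and at most $5N$ on all pairs. For probability measures $\mu,\nu$ on the terminals, let $\sigma(\mu,\nu)$ be the mean of $\sigma$ under $\mu\times\nu$. Sampling the $p_i$ from $\mu$ and the $q_j$ from $\nu$ in (1), we get
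$$\sigma(\mu,\mu)+\sigma(\nu,\nu)-2\sigma(\mu,\nu)\le\frac{\sigma(\mu,\mu)+\sigma(\nu,\nu)}a\le\frac{10N}a.$$
A real vector $v$ with zero sum can be written as $\frac12\|v\|_1(\mu-\nu)$. Hence
$$\sum_{x,y}v_xv_y\,\sigma(x,y)\le\frac{N\|v\|_2^2}4\cdot\frac{10N}a\le3\|v\|_2^2.$$
Let $\sigma'$ be obtained from $\sigma$ by adding 3 to the distance between every two distinct terminals. Then $\sum v_xv_y\sigma'(x,y)\le0$ whenever $v$ has zero sum. By Schoenberg's theorem [20], $\sigma'$ is a squared Euclidean distance. The second inequality in (3) bounds its mean by $8/h$, so $\gamma_a(\mathcal K_0)\le8/h$.

We now enlarge the dimension in two steps. Apply Lemma 3.4 to two copies of $\mathcal K_0$ with $b=L=\lfloor\sqrt{m_0}\rfloor$. This is allowed because $m_0\ge2b\log b$ for large $a$. The resulting network $\mathcal K_1$ has dimension $2^{\Theta(\sqrt{\log a})}$, which exceeds every fixed power of $\log a$. We may therefore apply the lemma to two copies of $\mathcal K_1$ with $b=L=\lceil2\log a\rceil$. The result is a network $\mathcal K$ of dimension $a^{2+o(1)}$. In both steps $(b/(b-1))^L\le4$, so $\gamma_a(\mathcal K)$ is bounded by an absolute constant. ∎

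## 4. Separating an arbitrary baseline class from expanders.

For a general baseline class there is no explicit inequality such as (1) to work with. Nevertheless, the exponent in Proposition 3.1 is always attained.

**Theorem 4.1.** *There are $n$-vertex expanders $G'_n$, defined for all large enough $n$, such that for every baseline class $\mathcal C$,*
$$\mathrm{dist}(d_{G'_n}\hookrightarrow\mathcal C)=(\log n)^{1-\theta(\mathcal C)+o(1)}.$$
*The $o(1)$ term may depend on $\mathcal C$.*

Let $A\ge2$ be an integer. A *gadget of ratio* $A$ is a metric space $(F,\rho)$ with two lists of ordered pairs of points, both of the same length $M\ge2$. The *short* pairs are at distance 1, and the *long* pairs are at distance $A$. We say that the gadget *has constant $K$ for* $\mathcal C$ if, for every $\sigma\in\mathcal C$ on $F$, the mean of $\sigma$ over the long pairs is at most $K$ times its mean over the short pairs.

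The first of the next two lemmas produces gadgets, with no control on their size. The second iterates a fixed gadget, so that its size affects only the constant factors.

**Lemma 4.2.** *For every integer $A\ge2$ there is a gadget $\Gamma_A$ of ratio $A$ with the following property. Let $\mathcal C$ be baseline, let $0<\theta\le1$, and let $\mu$ be a metric with at most $A$ points and aspect ratio $\Delta$. If $\beta=\mathrm{dist}(\mu^\theta\hookrightarrow\mathcal C)>1$, then $\Gamma_A$ has constant $(\Delta A)^\theta/(\beta-1)$ for $\mathcal C$.*

**Lemma 4.3.** *For every gadget of ratio $A$ there is a number $B\ge1$ such that for every integer $L\ge1$, there are a graph $H$ and a nonempty list of pairs of its vertices with the following properties.*

1. *The graph $H$ has maximum degree at most 3, and at most $2^{BA^L}$ vertices.*
2. *Every listed pair is at distance at least $A^L$ in $H$.*
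3. *Suppose that the gadget has constant $K\ge2$ for a baseline class $\mathcal C$, and that $\sigma\in\mathcal C$ is at most 1 on the edges of $H$. Then the mean of $\sigma$ over the listed pairs is at most $BK^L$.*

*Proof of Theorem 4.1.* Let $B_A$ be the number that Lemma 4.3 assigns to $\Gamma_A$. For each $A$ with $B_AA\le\frac14\log n$, choose the largest $L$ with $B_AA^L\le\frac14\log n$, and take the corresponding graph. The disjoint union of these graphs has at most $n^{1/4}\log n$ vertices. For large $n$, apply Lemma 2.3 to this union with $R=\lceil\frac14\log n\rceil$, and let $G'_n$ be the resulting expander.

Fix $\mathcal C$. The upper bound is Proposition 3.1. For the lower bound we may assume that $\theta(\mathcal C)<1$. Choose numbers $\theta(\mathcal C)<\theta<\eta<1$. By the definition of $\theta(\mathcal C)$, some metric $\mu$ has $\mathrm{dist}(\mu^\theta\hookrightarrow\mathcal C)>1$. By Lemma 4.2, we can fix $A$ so large that $\Gamma_A$ has constant $K=A^\eta\ge2$ for $\mathcal C$.

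For large $n$, the graph built from this $\Gamma_A$ is part of $G'_n$, and its parameter $L$ satisfies $A^L\ge\log n/(4AB_A)$. Its listed pairs are still at distance at least $A^L$ in $G'_n$, since $A^L\le R$. If $\sigma\in\mathcal C$ satisfies $d_{G'_n}/D\le\sigma\le d_{G'_n}$, then $A^L/D\le B_AA^{\eta L}$. Hence $D=\Omega((\log n)^{1-\eta})$, with a constant that depends only on $\mathcal C$ and $\eta$. Finally, $\eta$ can be taken arbitrarily close to $\theta(\mathcal C)$. ∎

*Proof of Lemma 4.2.* Take one copy of each metric space that has at most $A$ points and in which distinct points are at distances in $\{1,\dots,A\}$. Let $F_0$ be their disjoint union, with distance $A$ between different pieces.

We use the following theorem of Solecki [21] and Vershik [22]; see [13, Theorem 1.1] for a short proof. *Every finite metric space $F_0$ with positive distances is a subspace of a finite metric space $F$ such that every isometry between two subspaces of $F_0$ extends to an isometry of $F$.*

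Let $(F,\rho)$ be such an extension, and let $I$ be its isometry group. Fix a pair in $F_0$ at distance 1 and a pair in $F_0$ at distance $A$. Their images under the elements of $I$, listed with multiplicity, are the short and the long pairs of $\Gamma_A$. We have $|I|\ge2$, because the transposition of a pair in $F_0$ extends to $F$.

Let $\sigma\in\mathcal C$ be a metric on $F$. Its average $\mathrm E_{g\in I}\,\sigma(gx,gy)$ belongs to $\mathcal C$ and is invariant under $I$. On $F_0$ this average therefore equals $\varphi(\rho(x,y))$ for some function $\varphi$ on $\{0,\dots,A\}$. The means of $\sigma$ over the short and the long pairs are $\varphi(1)$ and $\varphi(A)$. We may assume that $\varphi(A)>0$.

Extend $\varphi$ to all real $u\ge0$ by setting $\varphi(u)=\varphi(\min\{\lceil u\rceil,A\})$. After merging duplicate points and scaling, we may assume that distinct points of $\mu$ are at distances in $[1,\Delta]$. For every $s>0$, the function $\min\{\lceil s\mu\rceil,A\}$ is a metric that occurs in $F_0$. Hence $\varphi(s\mu)\in\mathcal C$. Only finitely many metrics arise in this way, so
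$$\psi=\int_{1/\Delta}^\infty\varphi(s\mu)\,s^{-\theta-1}\,ds$$
is a finite nonnegative combination of them, and belongs to $\mathcal C$. For $x\ne y$, the substitution $u=s\mu(x,y)$ gives
$$\frac{\psi(x,y)}{\mu(x,y)^\theta}=\int_{\mu(x,y)/\Delta}^\infty\varphi(u)\,u^{-\theta-1}\,du.$$
The lower limit lies in $[1/\Delta,1]$, and $\varphi$ equals $\varphi(1)$ on this interval. So the ratio lies between $J$ and $J+\varphi(1)\Delta^\theta/\theta$, where
$$J=\int_1^\infty\varphi(u)\,u^{-\theta-1}\,du\ge\frac{\varphi(A)}{\theta A^\theta}.$$
Comparing $\mu^\theta$ with $\psi$, we conclude that $\beta\le1+(\Delta A)^\theta\varphi(1)/\varphi(A)$. This is the required inequality. ∎

*Proof of Lemma 4.3.* Let the gadget be $(F,\rho)$, with $M$ pairs in each list. By a theorem of Erdős and Sachs [10], for all $r,g\ge3$ there is an $r$-regular graph of girth at least $g$ on at most $4r^g$ vertices. Let $Z$ be such a graph for $r=2M$ and $g=A^L+1$. Orient its edges along Euler tours, so that every vertex has $M$ outgoing and $M$ incoming arcs. At each vertex, number the arcs of each kind from 1 to $M$.

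We first build a graph $H_0$ of maximum degree at most $2M$. Its vertex set is the union of disjoint copies $F_{z,j}$ of $F$, one for each $z\in V(Z)$ and each *level* $j\in\{1,\dots,L\}$. There are two kinds of edges.

- In every copy at level 1, the two points of each short pair are joined by an edge.
- Suppose that the arc $z\to z'$ has number $i$ at $z$ and number $i'$ at $z'$. For each $j<L$, join the $i$th short pair of $F_{z,j+1}$ to the $i'$th long pair of $F_{z',j}$ by two edges, first point to first point and second point to second point. We call these two edges a *link*.

The listed pairs are the long pairs at level $L$.

*The mean of $\sigma$.* Suppose that $\sigma\in\mathcal C$ is at most 1 on the edges of $H_0$. Let $P_j$ and $Q_j$ be its means over all long pairs and all short pairs at level $j$. The links match the short pairs at level $j+1$ bijectively with the long pairs at level $j$. Therefore
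$$Q_1\le1,\qquad P_j\le KQ_j,\qquad Q_{j+1}\le P_j+2.$$
Since $K\ge2$, we obtain $P_L\le K^L+2\sum_{j=1}^{L-1}K^j\le3K^L$.

*The distances.* Consider the auxiliary graph whose nodes are the copies of $F$ and whose edges are the links. Distinct links at the same node come from distinct edges of $Z$. A cycle in the auxiliary graph thus projects to a closed nonbacktracking walk in $Z$, and so has length greater than $A^L$.

Suppose that a path in $H_0$ with fewer than $A^L$ edges connects a listed pair. The copies and links that it uses form a tree in the auxiliary graph. Give each of these copies $F_{z,j}$ the metric $A^{j-1}\rho$. A link between levels $j+1$ and $j$ then joins two pairs that are both at distance $A^j$.

Glue the copies together by identifying the two pairs of every link in the tree. Gluing two metric spaces along isometric subspaces preserves the metric of each. By adding one node of the tree at a time, we see that every copy keeps its metric in the glued space. In that space the ends of the path are at distance $A^L$. However, each edge of the path has length 0 or 1 there. This contradicts the triangle inequality.

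*The degrees.* Replace every vertex of $H_0$ by a path on $2M$ vertices, attach its edges to distinct vertices of this path, and choose one vertex of the path as its representative. Call the resulting graph $H$, and replace the listed pairs by their representatives. Distances between representatives do not decrease, and representatives of adjacent vertices are at distance at most $4M$. So the second property holds, and the third holds with the bound $12MK^L$. The graph $H$ has maximum degree at most 3, and it has $2M|F|\,L\,|V(Z)|$ vertices. This is at most $2^{BA^L}$ for a suitable $B\ge12M$ that depends only on the gadget. ∎

We end with an application to local constraints that allow distortion. Let $\mathcal L_{k,\gamma}$ be the baseline class of metrics whose subspaces with at most $k$ points embed into $\ell_1$ with distortion at most $\gamma$. The expanders of [2, Theorem 3.9] belong to this class for a suitable constant $\gamma$, even when $k=\sqrt n$. The expanders $G'_n$ behave very differently.

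**Corollary 4.4.** *Fix a large enough $k$ and a number $1\le\gamma\le\log k$. Then $\mathrm{dist}(d_{G'_n}\hookrightarrow\mathcal L_{k,\gamma})=(\log n)^{\alpha+o(1)}$ as $n\to\infty$, where*
$$\alpha=1-\frac{\log\gamma\pm O(1)}{\log\log k}$$
*and the implied constant is absolute. No sequence of expanders has a larger exponent.*

*Proof.* By Theorem 4.1 and Proposition 3.1, it suffices to estimate $\theta(\mathcal L_{k,\gamma})$.

A $k$-vertex expander has diameter $O(\log k)$ and requires distortion $\Omega(\log k)$ in $\ell_1$ [14]. The $\theta$th power of its metric therefore requires distortion $\Omega((\log k)^\theta)$.

Conversely, by [11], every $k$-point metric $d$ has a random ultrametric $u\ge d$ with $\mathrm E\,u\le O(\log k)\,d$. Powers of ultrametrics are ultrametrics, and so lie in $\ell_1$. By Jensen's inequality, $d^\theta\le\mathrm E\,u^\theta\le O((\log k)^\theta)\,d^\theta$.

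Together these bounds give $\theta(\mathcal L_{k,\gamma})\log\log k=\log\gamma\pm O(1)$. ∎

## 5. Concluding remarks.

The results of [2, 6] show that local constraints do little for sparsest cut on some instances. Theorem 3.2 shows that they do a great deal on others. By the usual duality between distortion and the ratio of relaxation values [14], there are instances with general demands on which the $k$-gonal inequalities raise the value of the metric linear program by a factor of $\Omega((\log n)^{1-\theta_k})$. For $k$ of order $\log\log n$, they reduce a logarithmic integrality gap on these instances to a constant.

Arora et al. also ask whether the worst-case exponent can be smaller than 1 for a nonuniversal baseline class; see [15, Question 2] for the version with arbitrary host spaces. We do not settle this. Theorem 4.1 does restrict the possible examples: a baseline class that admits distortion $O((\log n)^\alpha)$ for all $n$-point metrics, with $\alpha<1$, must contain the $(1-\alpha)$th power of every finite metric almost isometrically. It would be interesting to know whether, for large fixed $k$, the bound $O((\log n)^{1-\theta_k})$ holds for $\mathcal M_k$ with no restriction on the aspect ratio.

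## Appendix.

*Proof of Lemma 2.3.* Let $N=\lfloor n/2^{R+1}\rfloor$, so that $N\ge4|V(H)|$. Add isolated vertices to $H$ until it has $N$ vertices, and call these $N$ vertices the *base* vertices. Join each base vertex to the root of its own complete binary tree of depth $R$. On the $N2^R$ leaves, place a cubic graph that satisfies (3).

We now have $N2^{R+1}$ vertices, so fewer than $2^{R+1}\le N(2^R-1)$ are missing. Add them as pendant vertices, attached to distinct internal vertices of the trees. The resulting graph $G$ has $n$ vertices and maximum degree at most 4. A simple path between two vertices of $H$ either stays in $H$ or descends a tree to one of its leaves. This gives the bound on distances.

For expansion, assign a path to each internal tree vertex: go to its right child, and then follow left children down to a leaf. From a base vertex, go to the root and then follow left children. These paths are edge-disjoint and end at distinct leaves.

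Let $S$ be a set of vertices, and put $q=e(S,\bar S)$. Replacing $S$ by its complement if necessary, assume that it contains at most half of the tree leaves. By (3), it contains at most $q/h$ of them. The path assigned to a base or internal vertex of $S$ either ends in $S$ or crosses the cut, so $S$ has at most $q/h+q$ such vertices. A pendant vertex of $S$ either has its neighbor in $S$ or lies on a cut edge, so $S$ has at most $q/h+2q$ pendant vertices. Altogether $|S|\le3(1+1/h)\,q$, and $G$ is an expander. ∎

## References

[1] A. Andoni, A. Naor, and O. Neiman, *Snowflake universality of Wasserstein spaces*, Ann. Sci. Éc. Norm. Supér. (4), 51 (2018), pp. 657–700.

[2] S. Arora, L. Lovász, I. Newman, Y. Rabani, Y. Rabinovich, and S. Vempala, *Local versus global properties of metric spaces*, SIAM J. Comput., 41 (2012), pp. 250–271.

[3] G. Arzhantseva and R. Tessera, *Relative expanders*, Geom. Funct. Anal., 25 (2015), pp. 317–341.

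[4] E. D. Bolker and B. Roth, *When is a bipartite graph a rigid framework?*, Pacific J. Math., 90 (1980), pp. 27–44.

[5] J. Bourgain, *On Lipschitz embedding of finite metric spaces in Hilbert space*, Israel J. Math., 52 (1985), pp. 46–52.

[6] M. Charikar, K. Makarychev, and Y. Makarychev, *Local global tradeoffs in metric embeddings*, SIAM J. Comput., 39 (2010), pp. 2487–2512.

[7] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer-Verlag, Berlin, 1997.

[8] M. Deza and H. Maehara, *Metric transforms and Euclidean embeddings*, Trans. Amer. Math. Soc., 317 (1990), pp. 661–671.

[9] P. Enflo, *On a problem of Smirnov*, Ark. Mat., 8 (1969), pp. 107–109.

[10] P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe, 12 (1963), pp. 251–257.

[11] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, J. Comput. System Sci., 69 (2004), pp. 485–497.

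[12] S. Hoory, N. Linial, and A. Wigderson, *Expander graphs and their applications*, Bull. Amer. Math. Soc., 43 (2006), pp. 439–561.

[13] J. Hubička, M. Konečný, and J. Nešetřil, *A combinatorial proof of the extension property for partial isometries*, arXiv:1807.10976.

[14] N. Linial, E. London, and Y. Rabinovich, *The geometry of graphs and some of its algorithmic applications*, Combinatorica, 15 (1995), pp. 215–245.

[15] M. Mendel, *Metric dichotomies*, arXiv:0710.1994.

[16] M. Mendel and A. Naor, *Metric cotype*, Ann. of Math. (2), 168 (2008), pp. 247–298.

[17] M. Mendel and A. Naor, *Nonlinear spectral calculus and super-expanders*, Publ. Math. Inst. Hautes Études Sci., 119 (2014), pp. 1–95.

[18] V. G. Pestov, *A theorem of Hrushovski–Solecki–Vershik applied to uniform and coarse embeddings of the Urysohn metric space*, Topology Appl., 155 (2008), pp. 1561–1575.

[19] O. Reingold, S. Vadhan, and A. Wigderson, *Entropy waves, the zig-zag graph product, and new constant-degree expanders*, Ann. of Math. (2), 155 (2002), pp. 157–187.

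[20] I. J. Schoenberg, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc., 44 (1938), pp. 522–536.

[21] S. Solecki, *Extending partial isometries*, Israel J. Math., 150 (2005), pp. 315–331.

[22] A. M. Vershik, *Globalization of the partial isometries of metric spaces and local approximation of the group of isometries of Urysohn space*, Topology Appl., 155 (2008), pp. 1618–1626.
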